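# The Price of a Sharper Berry–Esseen Bound in Cluster-Based Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cluster-based graphical model, $d$ observed variables are noisy copies of $K$ latent Gaussian variables, and inference targets an edge of the latent variable graph or of the cluster-average graph. Eisenach, Bunea, Ning and Dinicu proved Berry–Esseen bounds for edge estimators with leading term $s\log(K\vee n)/\sqrt n$, where $s$ is the sparsity. We determine how far any method can improve this rate, and at what cost.

Let $K=O(n)$, $s=n^{o(1)}$ and $k/2<\beta<(k+1)/2$ for an integer $k$. For the cluster-average graph, the smallest asymptotic variance compatible with a uniform Berry–Esseen bound of order $n^{-\beta}$ is the efficient variance times $1+\kappa+\dots+\kappa^k$, where $\kappa=K/n$. An analogous formula, with a larger $\kappa$, holds for the latent graph. The lower bound is pointwise, and applies even if the graph is known to have maximum degree two. A randomized estimator attains it. When $K\ge n^{1+\epsilon}$, no root-$n$ procedure improves on $s\log K/\sqrt n$ by more than a constant factor.

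## 1. Introduction

Tests and confidence intervals for the edges of a large Gaussian graphical model rest on a normal approximation. The first-order theory is well understood: under enough sparsity, an entry of the precision matrix can be estimated as efficiently as in fixed dimension (Ren et al., 2015; Janková and van de Geer, 2018). Much less is known about how accurate the approximation can be made. This matters when many edges are examined together, because small errors then add up.

We study this question in the model of Bunea et al. (2020) and Eisenach, Bunea, Ning and Dinicu (2020), henceforth EBND. One observes $n$ independent copies of
$$X=AZ+E\in\mathbb R^d,\qquad Z\sim\mathcal N(0,C),\qquad E\sim\mathcal N(0,\Gamma).\tag{1}$$
Here $Z$ and $E$ are independent and $\Gamma=\operatorname{diag}(\gamma_a)$. The matrix $A$ records membership in clusters $G_1,\dots,G_K$ of sizes $m_j\ge2$. The vector $\bar X$ of cluster averages has covariance
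$$S=C+\bar\Gamma,\qquad \bar\Gamma=\operatorname{diag}(\tau_j),\qquad\tau_j=m_j^{-2}\sum_{a\in G_j}\gamma_a .$$
Two graphs are of interest:

(i) the *latent variable graph*, given by $\Theta=C^{-1}$;

(ii) the *cluster-average graph*, given by $\Omega=S^{-1}$.

When $\Omega$ has $s$-sparse rows, EBND construct a studentized estimator of each entry whose Kolmogorov distance to $\mathcal N(0,1)$ is at most a constant times
$$s\log(K\vee n)/\sqrt n.\tag{2}$$
For $\Theta$ their bound has an extra term $s/\min_jm_j$. Their false discovery rate (FDR) guarantee multiplies these bounds by the number of null hypotheses, and so needs $K\ll n^{1/4}$.

In smooth models of fixed dimension, Edgeworth corrections raise the order of accuracy at no first-order cost (Hall, 1992). One might expect sparsity to carry this over to high dimensions, as it does efficiency. We show that it does not.

### 1.1 Our Contributions

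**1. A variance bound for every order of accuracy.** Theorem 1 shows that a uniform Berry–Esseen bound $O(n^{-\beta})$ with $\beta>k/2$ forces the asymptotic variance up to an explicit value $V_k$. For the cluster-average graph,
$$V_k=(\Omega_{11}\Omega_{22}+\Omega_{12}^2)\,\{1+K/n+\dots+(K/n)^k\}.$$
Thus, when $K\asymp n$, no efficient estimator improves the exponent $1/2$ in (2).

The obstruction is a path $1-j_1-\dots-j_k-2$ with edge weights of order $n^{-1/2}$. The path is undetectable and leaves the target edge absent, yet it moves the covariance of its endpoints by $n^{-k/2}$ standard errors. A more accurate procedure must correct for about $K^k$ possible paths, and each correction adds $n^{-k}$ to its variance.

**2. A matching estimator.** Theorem 2 gives accuracy $n^{-(k+1)/2+o(1)}$ with variance arbitrarily close to $V_k$. It covers both graphs, an unknown partition and all cluster sizes $m_j\ge2$. The main tool turns the unbiased estimator of a polynomial functional into one that is Gaussian up to any prescribed power of $1/n$ in total variation, even when $K\asymp n$.

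**3. Optimality of (2) for many clusters.** Theorem 3 shows that for $K\ge n^{1+\epsilon}$ the rate (2) cannot be improved by a root-$n$ procedure, including its dependence on $s$ and $\log K$.

With a known partition, the cluster averages follow an ordinary Gaussian graphical model. To our knowledge the trade-off is new for that model too.

The lower bounds of Ren et al. (2015), Cai and Guo (2017) and Janková and van de Geer (2018) concern risk, interval length and first-order efficiency. They show no cost of dimension at bounded degree. Lu (2026) finds the minimax rate for a regression functional in proportional dimension, without sparsity. Chang and Kuchibhotla (2026) give Berry–Esseen bounds for higher-order debiased precision matrix functionals in dimension $o(n)$. Optimal coverage error has been studied for means and for nonparametric regression by Hall and Jing (1995) and Calonico et al. (2022).

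Our lower bound uses the higher-order scores of Bhattacharyya (1946), which also underlie higher-order orthogonalization (Waterman and Lindsay, 1996; Robins et al., 2008; Bonhomme et al., 2024). Variance bounds under bias constraints in sparse models appear in Ben-Haim and Eldar (2010) and Derumigny and Schmidt-Hieber (2023). The new step is to show that distributional accuracy over sparse graphs alone forces exactly $k$ further terms of the Bhattacharyya series.

Section 2 collects background, Section 3 defines the estimator, and Section 4 states the results. The proofs are in Appendices A and B.

## 2. Background

### 2.1 Notation

Write $\omega=(C,\Gamma)$. To treat both graphs together, set $\iota=0$ for the cluster-average graph and $\iota=1$ for the latent graph, and put
$$R=S-\iota\bar\Gamma,\qquad P=R^{-1},\qquad\theta=P_{12}.$$
Clusters are numbered by their smallest elements. Any other edge is handled in the same way.

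A *procedure* is a possibly randomized pair $(\hat\theta,\hat\sigma)$ with $\hat\sigma>0$. Its error at $\omega$ is
$$\rho(\omega)=\sup_{x\in\mathbb R}\Big|\mathbb P_\omega\big\{\sqrt n(\hat\theta-\theta)/\hat\sigma\le x\big\}-\Phi(x)\Big|.$$

For matrices, $\|\cdot\|$ is the operator norm. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. We write $\mathsf E_{ab}=e_ae_b^T+e_be_a^T$ and $(N)_q=N(N-1)\cdots(N-q+1)$. The letter $\xi$ denotes an independent standard normal variable, and $\varphi_\eta$ is the $\mathcal N(0,\eta)$ density.

### 2.2 Clustering and Unbiased Estimation

We use a version of the COD rule of Bunea et al. (2020). Suppose $\lambda_{\min}(C)\ge c_1$ and $\Sigma=\operatorname{Cov}(X)$ has bounded diagonal. With $\hat\Sigma$ the sample covariance, link $a$ and $b$ when
$$\max_{c\ne a,b}|\hat\Sigma_{ac}-\hat\Sigma_{bc}|\le c_1/2.$$
The population value of this maximum is zero within a cluster. Across clusters $j\neq l$ it is at least $c_1$, since $(C_{jj}-C_{jl})+(C_{ll}-C_{jl})\ge2c_1$. By Bernstein's inequality,
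$$\mathbb P(\text{the partition is not recovered})\le2d^2e^{-cn}.\tag{3}$$

Given the partition, EBND use the following unbiased estimator $\omega^{(i)}=(C^{(i)},\Gamma^{(i)})$ based on observation $i$:
$$\gamma_a^{(i)}=X_{ia}^2-\frac1{m_j-1}\sum_{b\in G_j\setminus\{a\}}X_{ia}X_{ib}\quad(a\in G_j),\qquad C^{(i)}=\bar X_i\bar X_i^T-\bar\Gamma^{(i)}.$$
It gives $R^{(i)}=\bar X_i\bar X_i^T-\iota\bar\Gamma^{(i)}$ and $\tau_j^{(i)}=\sum_{a\in G_j}(X_{ia}-\bar X_{ij})^2/\{m_j(m_j-1)\}$.

Let $g(\omega)=\sum_qg_q[\omega,\dots,\omega]$ be a polynomial, with $g_q$ symmetric and $q$-linear. From $N$ observations it is estimated without bias by the U-statistic
$$\hat g=\sum_q\frac1{(N)_q}\sum_{i_1,\dots,i_q\text{ distinct}}g_q[\omega^{(i_1)},\dots,\omega^{(i_q)}].$$

## 3. Higher-Order Estimation of the Two Graphs

Fix an integer $k\ge0$, a small $\eta\in(0,1/4)$ and $J=4k+4$. Estimate the partition as above. Then split the sample into two batches of size $\lfloor\eta n\rfloor$ and a main batch of size $N$.

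### 3.1 Reducing the Bias

Let $\hat R$ be the average of $R^{(i)}$ over the first batch. Following Cai et al. (2011), let the $j$th column of $\tilde B$ minimize $\|b\|_1$ subject to $\|\hat Rb-e_j\|_\infty\le\lambda$, where $\lambda$ is a large multiple of $\sqrt{\log n/n}$. If a program is infeasible, set $\tilde B=0$. As in Yuan (2010), let $B$ be a symmetric matrix closest to $\tilde B$ in the maximum column $\ell_1$ norm.

Replace $\theta$ by the polynomial
$$f_B(\omega)=\sum_{q=0}^{k+1}e_1^T(I-BR)^qBe_2=\theta-e_1^T(I-BR)^{k+2}Pe_2.\tag{4}$$
Its U-statistic $\hat f_B$ on the main batch is a higher-order influence function estimator (Robins et al., 2008; see also Kong and Valiant, 2018).

### 3.2 Correcting the Distribution

For fixed $B$, the function $w(\omega)=N\operatorname{Var}_\omega\hat f_B$ is a polynomial. Let $v$ be the positive part of its U-statistic on the second batch. All remaining U-statistics use the main batch.

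Let $p$ be the Taylor polynomial of degree $J$ of $y\mapsto\sqrt{\eta-y}$ at zero. First stabilize the variance:
$$U=\hat f_B+p(\hat w-v)\,\xi/\sqrt N.\tag{5}$$
Next form the signed density
$$\mathsf q(y)=\varphi_\eta(y)+N^{-1/2}\sum_{j\ge1}(-1)^j\hat a_j\,\varphi_\eta^{(j)}(y),\tag{6}$$
where the finitely many polynomials $a_j$ are defined in (B.5). Draw $Y$ from the normalized positive part of $\mathsf q$, a device used for reductions between experiments by Lou et al. (2024). Report
$$\hat\theta=U+Y/\sqrt N,\qquad\hat\sigma^2=(n/N)(v+2\eta).\tag{7}$$
This estimator is meant to show what is attainable. We make no claim about its practical performance.

## 4. Main Theoretical Results

### 4.1 Assumptions

**Assumption 1.** The eigenvalues of $C$ lie in $[c_1,c_2]$ and $0\le\gamma_a\le c_3$, for known constants $0<c_1<c_2$ and $c_3>0$.

Let $\mathcal M(s)$ be the set of $\omega$ satisfying Assumption 1 for which each row of $P$ has at most $s$ nonzero entries, counting the diagonal. EBND bound only the diagonal of $C$ from above, so their class is larger. Our lower bounds therefore apply to it. Our upper bound does use $\|C\|\le c_2$.

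**Definition 1.** A sequence $\omega_n\in\mathcal M(s-2)$ is *interior* if the following hold.

- The eigenvalues of $C$ stay in a compact subset of $(c_1,c_2)$.
- The $\gamma_a$ are constant on each cluster and stay in a compact subset of $(0,c_3)$.
- Each row of $P$ has at most $s_*=n^{o(1)}$ nonzero entries.

The empty graph gives an example for every $s\ge3$.

With $M=PSP$, define
$$\nu=M_{11}M_{22}+M_{12}^2,\qquad\kappa=\frac{\operatorname{tr}\{(PS)^2\}}n,\qquad V_0=\operatorname{Var}(e_1^TPR^{(1)}Pe_2),$$
$$V_k=V_0+\nu(\kappa+\kappa^2+\dots+\kappa^k).$$
Here $V_0$ is the asymptotic variance of the EBND estimator. Under Assumption 1, $\nu\asymp1$ and $\kappa\asymp K/n$.

### 4.2 Optimal Berry–Esseen Bounds

**Theorem 1 (lower bound).** Let $K=O(n)$, let $k\ge0$ be an integer, let $\beta>k/2$, and let $\omega_n$ be interior. Consider any procedure, which may know the partition, such that
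$$\sup_{\mathcal M(s)}\rho\to0,\qquad\sup\{\rho(\omega):\omega\in\mathcal M(s),\ \theta(\omega)=\theta(\omega_n)\}=O(n^{-\beta}).$$
If $\mathbb P_{\omega_n}(\hat\sigma\le L_n)\to1$ for numbers $L_n$, then $\liminf L_n^2/V_k(\omega_n)\ge1$.

High accuracy is assumed at only one value of $\theta$. The price must therefore be paid even if one wants only accurate null $p$-values.

**Theorem 2 (attainment).** Let $K=O(n)$, $\log d=o(n)$ and $s\le n^{1/2-\epsilon}$ for some $\epsilon>0$. For every $k\ge0$ and $\epsilon'>0$, the procedure (7) with $\eta$ small enough satisfies, uniformly over partitions,
$$\sup_{\mathcal M(s)}\rho\lesssim\sqrt n\Big(s\sqrt{\frac{\log n}n}\Big)^{k+2},\qquad\sup_{\mathcal M(s)}\mathbb P_\omega\big(|\hat\sigma^2-V_k|>\epsilon'\big)\to0.$$

For $s=n^{o(1)}$ the first bound is $n^{-(k+1)/2+o(1)}$, so the two theorems match.

**Corollary 1.** Let $K=O(n)$, $\log d=o(n)$, $3\le s=n^{o(1)}$ and $k/2<\beta<(k+1)/2$. Among procedures with $\sup_{\mathcal M(s)}\rho=O(n^{-\beta})$, the infimum of the asymptotic variance along any interior sequence is $V_k$.

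When $\beta=k/2$ exactly, the infimum lies between $V_{k-1}$ and $V_k$; we do not determine it. When $K=o(n)$, we have $V_k=V_0+o(1)$, and every polynomial order of accuracy comes at an arbitrarily small cost. The next result covers $K\gg n$.

**Theorem 3 (many clusters).** Let $\omega_0=(c_0I,\gamma I)$ with $c_0=(c_1+c_2)/2$ and $0<\gamma\le c_3$. There are $c,c'>0$, depending only on $c_1,c_2,c_3$, such that the following holds for large $n$. If $s\ge3$, $L\ge1$ and $K\ge c'L^4n$, then every procedure with $\mathbb P_{\omega_0}(\hat\sigma\le L)\ge1/2$ has
$$\sup_{\mathcal M(s)}\rho\ge\frac cL\min\Big\{1,\frac{s\log(K/n)}{\sqrt n}\Big\}.$$

For bounded $L$ and $K\ge n^{1+\epsilon}$, this matches (2) whenever (2) is nontrivial.

#### 4.2.1 The Cluster-Average Graph

Here $V_0=\nu=\Omega_{11}\Omega_{22}+\Omega_{12}^2$ and $\kappa=K/n$. An exactly normal pivot satisfies Theorem 1 for every $k$.

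If $K/n\to\kappa<1$, its variance is therefore at least $\nu/(1-\kappa)$. This is the asymptotic variance of the unbiased inverse-Wishart estimator, which ignores sparsity. If $K/n\to\kappa\ge1$, no exactly normal pivot has bounded $\hat\sigma$. Both conclusions hold even when the graph is known to have maximum degree two.

#### 4.2.2 The Latent Variable Graph

Here $\kappa=\operatorname{tr}\{(I+\Theta\bar\Gamma)^2\}/n\ge K/n$. At interior parameters, $\tau_j^{(i)}\sim\tau_j\chi^2_{m_j-1}/(m_j-1)$, independently across $j$ and of $\bar X_i$. Hence
$$V_0=\nu+\iota\sum_j\frac{2P_{1j}^2P_{2j}^2\tau_j^2}{m_j-1}.\tag{8}$$

The two graphs can behave very differently on the same data. The table gives $V_k/V_0$ for $C=I$, $\Gamma=I$, $m_j=2$ and $K=n/2$.

| Exponent $\beta$ | $(0,\frac12)$ | $(\frac12,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $(2,\frac52)$ | $\beta\to\infty$ |
|---|---|---|---|---|---|---|
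| Cluster-average, $\kappa=1/2$ | 1 | 1.50 | 1.75 | 1.88 | 1.94 | 2 |
| Latent, $\kappa=9/8$ | 1 | 2.13 | 3.39 | 4.81 | 6.42 | $\infty$ |

### 4.3 Application to FDR Control

Suppose each null statistic is within Kolmogorov distance $b_n$ of $\mathcal N(0,1)$. EBND (Section 4.3) deduce from this property alone that the Benjamini–Yekutieli procedure at level $\alpha$ has FDR at most $\alpha+2|\mathcal H_0|b_n$, where $|\mathcal H_0|\le K^2/2$ is the number of null edges. Taking $k$ large in Theorem 2 gives the following.

**Corollary 2.** Under the conditions of Theorem 2 there is a fixed $k$ for which the statistics $\sqrt n\hat\theta/\hat\sigma$ from (7) give FDR at most $\alpha+o(1)$, for either graph. If $s=n^{o(1)}$, then $k=4$ suffices.

This extends the range of that argument from $K\ll n^{1/4}$ to $K=O(n)$. By Theorem 3, no uniform Berry–Esseen bound for a root-$n$ procedure extends it to $K/n\to\infty$. The limitation concerns this argument only: Liu (2013) controls the FDR through relative errors, under further conditions.

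## Appendix A. Proofs of the Lower Bounds

In this appendix the noise variance is constant on each cluster. An observation is then equivalent to $\bar X\sim\mathcal N(0,S)$ together with independent within-cluster contrasts. Cluster $j$ has $m_j-1$ orthonormal contrasts, each with law $\mathcal N(0,m_j\tau_j)$.

### A.1 Main Proofs

Fix $b>0$ and let $\phi_b(x)=\max\{-b,\min(x,b)\}$. Constants may depend on $b$. Under the hypotheses of Theorem 1, let unadorned symbols refer to $\omega_n$, and put
$$\phi=\phi_b\big(\sqrt n\{\hat\theta-\theta(\omega_n)\}/\hat\sigma\big).$$
Let $F$ be diagonal with $F_{jj}=2\iota P_{1j}P_{2j}\tau_j^2/(m_j-1)$. Let $h(P',u)$ be the expectation of $\phi$ when $P$ is replaced by $P'$ and $\bar\Gamma$ by $\bar\Gamma+uF$. Write $D^qh$ for its $q$th derivative in $P'$ at $(P,0)$, and define the slope
$$\mu=n^{-1/2}Dh[\mathsf E_{12}].$$
It is bounded, by Lemma A.4(a) below.

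**Proposition A.1.** $\mu^2V_k\le1+o(1)$.

#### Proof of Theorem 1

Suppose the conclusion fails. Along a subsequence, $L_n\le L$ and $V_k\to V>L^2$ for some $L>0$.

Fix $t\in(0,1]$ and consider the parameter with precision matrix $P+t\mathsf E_{12}/\sqrt n$ and the same $\Gamma$. It lies in $\mathcal M(s)$ for large $n$, and its target is $\theta+t/\sqrt n$. The Kullback–Leibler divergence of its $n$-sample law from that of $\omega_n$ is bounded. So $\hat\sigma\le L$ with probability tending to one under it too. Since $\sup\rho\to0$ and $\phi_b$ is nondecreasing,
$$h(P+t\mathsf E_{12}/\sqrt n,0)\ge\mathbb E\phi_b(\xi+t/L)-o(1).$$
Also $h(P,0)=o(1)$, so by Lemma A.4(a) the left side is at most $t\mu+O(t^2)+o(1)$. Proposition A.1 gives
$$\mathbb E\phi_b(\xi+t/L)\le t/\sqrt V+O(t^2).$$
Divide by $t$ and let $t\downarrow0$ to get $\mathbb P(|\xi|\le b)/L\le1/\sqrt V$. Letting $b\to\infty$ contradicts $V>L^2$. ∎

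#### Proof of Proposition A.1

*Step 1: directions along a path.* Fix $0\le r\le k$ and $\mathbf j=(j_1,\dots,j_r)\in[K]^r$. Define
$$x_0=SPe_1,\qquad y_r=SPe_2,\qquad y_{l-1}=e_{j_l},\quad x_l=SPSe_{j_l}\quad(1\le l\le r),$$
and $\Delta_l=x_ly_l^T+y_lx_l^T$ for $0\le l\le r$.

In the graph of $P$, let $\mathcal B_0$ be the set of nodes within distance two of $\{1,2\}$, and $\mathcal B_l$ the set within distance two of $j_l$. Because $PS=I+\iota P\bar\Gamma$,
$$Px_0,\ Py_r\ \text{ are supported in }\mathcal B_0,\qquad Py_{l-1},\ Px_l\ \text{ are supported in }\mathcal B_l.\tag{A.1}$$
These vectors have bounded Euclidean norms, and hence $\ell_1$ norms $O(s_*)$.

Call $\mathbf j$ *good* if $\mathcal B_0,\dots,\mathcal B_r$ are disjoint. For $r=0$ the empty tuple is good. For $r\ge1$, all but $O(s_*^4K^{r-1})$ tuples are good.

*Step 2: the derivative along a good path.* Put $g(R')=h(R'^{-1},0)$. By Faà di Bruno's formula,
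$$D^{r+1}g(R)[\Delta_0,\dots,\Delta_r]=\sum_{\Pi}D^{|\Pi|}h[P_I:I\in\Pi].$$
The sum is over partitions $\Pi$ of $\{0,\dots,r\}$, and
$$P_I=(-1)^{|I|}\sum_{\text{orderings }(l_1,\dots,l_{|I|})\text{ of }I}P\Delta_{l_1}P\cdots\Delta_{l_{|I|}}P.$$

Each $P_I$ is a combination, with bounded coefficients, of matrices
$$(Pz)(Pz')^T+(Pz')(Pz)^T=\sum_{a,a'}(Pz)_a(Pz')_{a'}\,\mathsf E_{aa'},$$
where $z,z'$ are two different members of the list $(x_l,y_l)_{l\in I}$. Different blocks use different members, and by (A.1) each $\mathcal B_l$ carries only two members. After expanding by multilinearity, every resulting list of matrices $\mathsf E_{aa'}$ therefore uses each index at most twice.

The matrix $\mathsf E_{12}$ can arise only from $\{z,z'\}=\{x_0,y_r\}$. For $r\geq1$, consider a product that begins with $Px_0y_0^TP$. By (A.1), the only unused member $z$ for which $y_0^TPz=(Pz)_{j_1}$ can be nonzero is $x_1$. So the next factor must be $x_1y_1^T$, then $x_2y_2^T$, and so on. The product ends in $y_r$ only if it uses all of $\Delta_0,\dots,\Delta_r$.

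Thus $\mathsf E_{12}$ occurs only for the one-block partition. Since $Px_0=Me_1$ and $Py_r=Me_2$, its coefficient there is
$$(-1)^{r+1}\nu\prod_{l=1}^r\kappa_{j_l},\qquad\kappa_j=\{(PS)^2\}_{jj}.$$
The same formula holds for $r=0$.

All other lists are admissible in the sense of Lemma A.4(b), and their coefficients have total absolute value $O(s_*^{2k+2})=n^{o(1)}$. Uniformly over good $\mathbf j$,
$$D^{r+1}g(R)[\Delta_0,\dots,\Delta_r]=\sqrt n\Big\{(-1)^{r+1}\mu\nu\prod_{l=1}^r\kappa_{j_l}+o(1)\Big\}.\tag{A.2}$$

*Step 3: summing over paths.* With $\Gamma$ fixed, a change in $R$ is the same change in $S$ and does not affect the contrasts. By Lemma A.2 applied to the cluster averages, the left side of (A.2) equals $\mathbb E[\phi\,\Psi(\mathsf T_{\mathbf j})]$, where
$$\mathsf T_{\mathbf j}=\bigotimes_{l=0}^r\big(S^{-1/2}x_l\otimes S^{-1/2}y_l\big).$$
Define
$$\Psi_r=(-1)^{r+1}n^{-r-1/2}\sum_{\mathbf j\text{ good}}\Psi(\mathsf T_{\mathbf j}).$$
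The $\kappa_j$ are bounded and sum to $n\kappa$, and $K=O(n)$. So (A.2) gives
$$\mathbb E[\phi\Psi_r]=\mu\nu\kappa^r+o(1).\tag{A.3}$$

The sum of $\mathsf T_{\mathbf j}$ over all $\mathbf j$ is the tensor $\mathsf T_r$ of Lemma A.3. The linear map $e_j\mapsto S^{-1/2}e_j\otimes S^{1/2}PSe_j$ is the isometry $e_j\mapsto e_j\otimes e_j$ followed by a bounded operator. Hence the sum over tuples that are not good has squared norm $O(s_*^4K^{r-1})=o(n^r)$. Lemmas A.2 and A.3 now yield
$$\mathbb E\Psi_r^2=\nu\kappa^r+o(1).\tag{A.4}$$

*Step 4: the noise variances.* If $\iota=0$, put $\Psi_*=0$. If $\iota=1$, let $\sqrt n\,\Psi_*$ be the score at $u=0$ of the model in which $S$ is fixed and $\bar\Gamma$ becomes $\bar\Gamma+uF$. It depends only on the contrasts. By (8),
$$\mathbb E\Psi_*^2=\sum_j\frac{(m_j-1)F_{jj}^2}{2\tau_j^2}=V_0-\nu.$$
Along this model the latent precision matrix is $(C-uF)^{-1}$. The matrix $PFP$ has $(1,2)$ entry $V_0-\nu$ and entrywise $\ell_1$ norm $O(s_*)$. By Lemma A.4(b),
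$$\mathbb E[\phi\Psi_*]=n^{-1/2}\{Dh[PFP]+\partial_uh\}=\mu(V_0-\nu)+o(1).$$

The variables $\Psi_0,\dots,\Psi_k$ lie in different Wiener chaoses, and $\Psi_*$ is centered and independent of them. By (A.3) and (A.4), the sum $\Psi_+=\Psi_*+\Psi_0+\dots+\Psi_k$ satisfies
$$\mathbb E[\phi\Psi_+]=\mu V_k+o(1),\qquad\mathbb E\Psi_+^2=V_k+o(1).$$
Since $\mathbb E\phi^2\le1+o(1)$ and $V_k\asymp1$, the Cauchy–Schwarz inequality completes the proof. ∎

#### Proof of Theorem 3

We use a sparse mixture of the kind in Ren et al. (2015), tuned so that its distance from $\omega_0$ is smaller than the standardized change in $\theta$. Take $c'\ge e^2$ and put
$$q=\min\{s-2,\lfloor\sqrt n\rfloor\},\qquad\ell=\min\{\tfrac12\log(K/n),\sqrt n/q\}\ge1,\qquad\zeta=q\ell/\sqrt n.$$
Then $\zeta\le1$ and $\zeta\asymp\min\{1,s\log(K/n)/\sqrt n\}$.

Let $u$ be the indicator vector of a uniform $q$-subset of $\{3,\dots,K\}$. Let $S_0,R_0$ be the diagonal matrices $S,R$ at $\omega_0$. With $\bar e=e_1+e_2$ and $t^2=\ell/(4n)$, set
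$$\Delta_u=t(\bar eu^T+u\bar e^T),\qquad C_u=c_0I+S_0^{1/2}\Delta_uS_0^{1/2}.$$
We have $\|\Delta_u\|^2=2qt^2\le n^{-1/2}$, and only a block of size $q+2\le s$ is changed. So $(C_u,\gamma I)\in\mathcal M(s)$ for large $n$.

The diagonal entries $r_j$ of $R_0S_0^{-1}$ lie in $(0,1]$. Put $a=t^2\sum_ju_j/r_j\ge qt^2$. By the Schur complement formula, the $(1,2)$ entry of $(R_0S_0^{-1}+\Delta_u)^{-1}$ is $a/\{r_1r_2-a(r_1+r_2)\}\ge a$. Hence $\sqrt n\,\theta\ge c''\zeta$ for every $u$, with a constant $c''\in(0,1)$.

Let $u'$ be an independent copy of $u$. The chi-square divergence of the mixture from $\mathbb P_{\omega_0}$ satisfies
$$1+\chi^2=\mathbb E\det(I-\Delta_u\Delta_{u'})^{-n/2}=\mathbb E(1-2t^2u^Tu')^{-n}\le\mathbb Ee^{\ell u^Tu'}\le\exp\Big(\frac{q^2e^\ell}{K-2}\Big).$$
The last step is Hoeffding's comparison of hypergeometric and binomial variables. The exponent is at most $2\zeta^2\sqrt{n/K}$, so the total variation distance is $O(\zeta(n/K)^{1/4})$.

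Write $\rho^*=\sup_{\mathcal M(s)}\rho$ and $T=\sqrt n\hat\theta/\hat\sigma$. We may assume $\rho^*\le0.04$. Under $\omega_0$, $\mathbb E\phi_2(T)\le4\rho^*$. Under each alternative, $\mathbb E\phi_2(T-c''\zeta/\hat\sigma)\ge-4\rho^*$. Therefore
$$\mathbb E_{\omega_0}\{\phi_2(T)-\phi_2(T-c''\zeta/\hat\sigma)\}\le8\rho^*+O(\zeta(n/K)^{1/4}).$$
The integrand is nonnegative. It is at least $c''\zeta/L$ on $\{|T|\le1,\hat\sigma\le L\}$, an event of probability at least $0.68-0.08-0.5=0.1$. Taking $c'$ large proves the claim. ∎

### A.2 Key Lemmas

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors. For a tensor $\mathsf T$ of order $2q$, define
$$\Psi(\mathsf T)=\sum_{i_1,\dots,i_q\in[n]}\ \sum_{a_1,b_1,\dots,a_q,b_q}\mathsf T_{a_1b_1\dots a_qb_q}:\!g_{i_1a_1}g_{i_1b_1}\cdots g_{i_qa_q}g_{i_qb_q}\!:,$$
where the colons denote the Wick (Hermite) product. Let $\mathfrak m$ be the matching $\{1,2\},\dots,\{2q-1,2q\}$. Permutations $\pi$ of $[2q]$ act on tensor positions, and we put
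$$Q(\mathsf T)=\sum_{\pi:\,\pi\mathfrak m=\mathfrak m}\langle\mathsf T,\pi\mathsf T\rangle.$$

**Lemma A.2 (higher-order scores).** Let $\phi$ be a bounded function of $n$ independent $\mathcal N(0,\Sigma)$ vectors $\Sigma^{1/2}g_i$. Then
$$D^q(\mathbb E_\Sigma\phi)[\Delta_1,\dots,\Delta_q]=\mathbb E\Big[\phi\,\Psi\Big(\bigotimes_l\tfrac12\Sigma^{-1/2}\Delta_l\Sigma^{-1/2}\Big)\Big].$$
If $\Delta_l=xy^T+yx^T$, its factor may be replaced by $\Sigma^{-1/2}x\otimes\Sigma^{-1/2}y$. Moreover,
$$\mathbb E\Psi(\mathsf T)^2=n^qQ(\mathsf T)+O(n^{q-1}\|\mathsf T\|_F^2),\qquad\mathbb E\Psi(\mathsf T)^2\le(2q)!\,n^q\|\mathsf T\|_F^2.$$

*Proof.* By the heat equation, differentiating the joint density in direction $\Delta$ amounts to applying $\frac12\sum_{i,a,b}\Delta_{ab}\partial_{ia}\partial_{ib}$. Rodrigues' formula gives the first identity. The replacement is valid because $\Psi$ is symmetric within each pair of $\mathfrak m$.

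By Wick's formula, $\mathbb E\Psi(\mathsf T)^2=\sum_\pi n^{c(\pi)}\langle\mathsf T,\pi\mathsf T\rangle$, where $c(\pi)$ counts the components of $\mathfrak m\cup\pi\mathfrak m$. This count is $q$ if $\pi\mathfrak m=\mathfrak m$, and is at most $q-1$ otherwise. ∎

**Lemma A.3 (chain tensors).** Let $u_a=S^{1/2}Pe_a$, $H=S^{1/2}PS^{1/2}$ and $\mathsf T_r=u_1\otimes H^{\otimes r}\otimes u_2$. Under Assumption 1 alone, $\|\mathsf T_r\|_F^2\lesssim K^r$ and $Q(\mathsf T_0)=\nu$. For $r\ge1$,
$$Q(\mathsf T_r)=\nu(n\kappa)^r+O(K^{r-1}).$$

*Proof.* We have $u_a^Tu_b=M_{ab}$, $\operatorname{tr}H^2=n\kappa$ and $\|H\|\lesssim1$. This gives the first two claims.

In $\langle\mathsf T_r,\pi\mathsf T_r\rangle$, the $2r$ copies of $H$ are joined into closed loops and two open chains. A chain contributes $u_a^TH^lu_b=O(1)$. A loop contains at least two copies and contributes $O(K)$. So the term is $O(K^{r-1})$ unless there are $r$ loops, that is, unless $\pi$ preserves the pairs $\{2,3\},\dots,\{2r,2r+1\}$.

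A permutation that also preserves $\mathfrak m$ is an automorphism of the path on $[2r+2]$. The identity contributes $M_{11}M_{22}(n\kappa)^r$ and the reversal contributes $M_{12}^2(n\kappa)^r$. ∎

Call a list $\mathsf E_{a_1b_1},\dots,\mathsf E_{a_qb_q}$ *admissible* if no index occurs more than twice and no pair $\{a_l,b_l\}$ equals $\{1,2\}$.

**Lemma A.4 (accuracy forces small derivatives).** Under the hypotheses of Theorem 1, the following hold uniformly over lists of length $q\le k+1$.

(a) The function
$$\tilde h(t_0,\dots,t_q)=h\Big(P+n^{-1/2}\sum_{l=1}^qt_l\mathsf E_{a_lb_l},\ n^{-1/2}t_0\Big)$$
has bounded derivatives of each fixed order on $[-1,1]^{q+1}$.

(b) Let $\delta=(\beta-k/2)/2$. Then $|\partial_uh(P,0)|\lesssim n^{1/2-\delta}$. For admissible lists with $q\geq 1$,
$$|D^qh[\mathsf E_{a_1b_1},\dots,\mathsf E_{a_qb_q}]|\lesssim n^{1/2-\delta}.$$

*Proof.* Let $\Sigma(t)$ be the joint covariance of the averages and contrasts. Each derivative of positive order satisfies $\|\Sigma^{-1/2}(\partial^\alpha\Sigma)\Sigma^{-1/2}\|_F\lesssim n^{-1/2}$. For the averages this follows from the eigenvalue bounds and $\|F\|_F\lesssim1$. For the contrasts it follows from $\sum_j(m_j-1)F_{jj}^2/\tau_j^2\lesssim1$. The chain rule and Lemma A.2 give (a).

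For an admissible list, each row of $P$ gains at most two entries and $\theta$ is unchanged. Since $\omega_n$ is interior, the whole cube lies in $\mathcal M(s)$ for large $n$. As $\mathbb E\phi_b(\xi)=0$ and $\phi_b$ has total variation $2b$, we get $\|\tilde h\|_\infty\lesssim n^{-\beta}$.

The Landau–Kolmogorov inequality on the cube states that, for $|\alpha|<\ell$,
$$\|\partial^\alpha\tilde h\|_\infty\lesssim\|\tilde h\|_\infty^{1-|\alpha|/\ell}\,\|\tilde h\|_{C^\ell}^{|\alpha|/\ell}.$$
With $\ell$ large and (a), all derivatives of order at most $k+1$ are $O(n^{-k/2-\delta})$. Undoing the scaling multiplies a derivative of order $q$ by $n^{q/2}\le n^{(k+1)/2}$. ∎

## Appendix B. Proof of the Upper Bound

Let $\mathbb V$ be the space of pairs $\omega=(C,\Gamma)$, with $C$ symmetric and $\Gamma$ diagonal, normed by $\|C\|\vee\|\Gamma\|$. Its subset
$$\mathbb V_+=\{0\preceq C\preceq c_2I,\ 0\preceq\Gamma\preceq c_3I\}$$
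contains a ball of fixed radius.

Let $\mathbb X=\mathbb R^{N\times d}\times\mathbb R$. Define the norm of one of its elements as the largest of three quantities: the operator norm of the $N\times K$ matrix of cluster averages, the largest Euclidean norm of a column, and the absolute value of the last coordinate. We regard statistics as functions of $x=N^{-1/2}(X_1,\dots,X_N,\xi)\in\mathbb X$.

Call a polynomial on $\mathbb V$ or $\mathbb X$ *tame* if its degree and its supremum on the unit ball are bounded independently of $n$. Sums and products of tame polynomials are tame. We use two further facts.

- A polynomial of bounded degree that is bounded on $\mathbb V_+$ is tame. This follows by Lagrange interpolation on lines through the center of a ball in $\mathbb V_+$.
- The multilinear forms of a tame polynomial $F$ are bounded, by interpolation and polarization. Hence $|F(x)|+\|DF(x)\|\lesssim(1+\|x\|)^{O(1)}$.

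### B.1 Main Proofs

**Proposition B.1 (bias and variance).** Uniformly over $\mathcal M(s)$, with probability $1-O(n^{-J})$,
$$\|B-P\|\lesssim s\sqrt{\log n/n},\qquad w(\omega)=V_0+\nu\sum_{r=1}^k(n\kappa/N)^r+o(1).$$

**Proposition B.2 (Gaussianization).** Let $f$ be tame on $\mathbb V$, let $w=N\operatorname{Var}\hat f$, and let $v\ge0$ be bounded. There are tame polynomials $a_j$, determined by $(f,v,\eta,J)$, such that (5)–(7), with $f$ in place of $f_B$, give
$$\mathrm{TV}\Big(\text{law of }\sqrt N\{\hat\theta-f(\omega)\},\ \mathcal N(0,v+2\eta)\Big)\lesssim N^{-J/8}$$
for every $\omega\in\mathbb V_+$ with $|w(\omega)-v|\le N^{-1/4}$.

#### Proof of Theorem 2

By (3), we may replace the estimated partition by the true one at an exponentially small cost. On the event of Proposition B.1, $f_B$ is tame. By Lemmas B.3 and B.4, so is $w$.

Apply the same lemmas to the second batch. Markov's inequality with a high moment gives $|v-w(\omega)|\le N^{-1/4}$ with probability $1-O(n^{-J})$.

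Now condition on the first two batches and note that
$$\sqrt n(\hat\theta-\theta)/\hat\sigma=\sqrt N(\hat\theta-\theta)/\sqrt{v+2\eta}.$$
By (4), $|\theta-f_B(\omega)|\lesssim\|B-P\|^{k+2}$. Proposition B.2 therefore gives
$$\rho(\omega)\lesssim n^{-J/8}+\sqrt n\big(s\sqrt{\log n/n}\big)^{k+2}.$$
The second term dominates, because $J/8=(k+1)/2$.

On the same events, $\hat\sigma^2=V_k+O(\eta)+o(1)$, where the constant in $O(\eta)$ does not depend on $\eta$. This proves the second claim. ∎

#### Proof of Proposition B.1

Write $R^{(i)}-R=Y_i'-\iota Y_i''$, where $Y_i'=\bar X_i\bar X_i^T-S$ and $Y_i''=\bar\Gamma^{(i)}-\bar\Gamma$. The matrix $Y_i''$ is diagonal, with entries of bounded variance. For unit vectors $a,b$,
$$\mathbb E(a^TY_i'b)^2\lesssim1,\qquad\mathbb E\|Y_i'b\|_2^2\lesssim K,\qquad\mathbb E\|Y_i''b\|_2^2\lesssim1.\tag{B.1}$$

*The initial estimator.* The entries of $R^{(i)}-R$ and $(R^{(i)}-R)P$ are centered Gaussian quadratic forms of bounded variance. By Bernstein's inequality, with probability $1-O(n^{-J})$ all entries of $\hat R-R$ and $\hat RP-I$ are at most $\lambda$ in absolute value.

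On this event the columns of $P$ are feasible. Each column $y$ of $\tilde B-P$ then satisfies $\|y\|_1\le2\sqrt s\|y\|_2$ and $\|\hat Ry\|_\infty\le2\lambda$. Hence
$$\frac{c_1\|y\|_1^2}{4s}\le y^TRy\le2\lambda\|y\|_1+\lambda\|y\|_1^2.$$
Since $s\lambda\to0$, we get $\|y\|_1\lesssim s\lambda$. Symmetrization at most doubles the maximum column $\ell_1$ error, and this error bounds $\|B-P\|$.

*The variance.* Freeze $P$ at its true value. The difference $f_B-f_P$ is $\|B-P\|$ times a tame polynomial. By Lemmas B.3 and B.4, it suffices to compute $N\operatorname{Var}\hat f_P$. By multilinearity,
$$\hat f_P=\theta+\sum_{q=1}^{k+1}\frac{(-1)^q}{(N)_q}\sum_{i_1,\dots,i_q\text{ distinct}}e_1^TP(R^{(i_1)}-R)\cdots P(R^{(i_q)}-R)Pe_2.$$
The terms are degenerate U-statistics of different orders, so they are uncorrelated. The first has variance $V_0/N$.

For $q=r+1\ge2$, expand each factor into $Y'$ and $Y''$. Consider a kernel containing a factor $Y''$. Single out any other factor and write the kernel as a bilinear form in it. Applying (B.1) to the remaining $r$ independent factors bounds the second moment by $O(K^{r-1})$. The corresponding U-statistic has variance $O(K^{r-1}/N^{r+1})=o(1/N)$.

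For the kernel containing only factors $Y'$, the inner sum is the part of $\Psi(\mathsf T_r)$ with distinct sample indices, computed on $N$ observations. By Wick's formula its variance is $(N)_qQ(\mathsf T_r)$. By Lemma A.3, its contribution to $N\operatorname{Var}\hat f_P$ is
$$NQ(\mathsf T_r)/(N)_q=\nu(n\kappa/N)^r+o(1).\qquad∎$$

#### Proof of Proposition B.2

By Lemmas B.3 and B.4, $w$ and $U$ are tame, and $\mathbb EU=f(\omega)$. Put
$$W=\sqrt N\{U-f(\omega)\},\qquad z=it,\qquad\psi(t)=\mathbb Ee^{zW},\qquad v_1=v+\eta.$$
Write $\approx$ for equality up to $O(N^{-J/4}(1+|t|)^{O(1)})$, uniformly in $t\in\mathbb R$. Let $\mathcal P$ be the class of polynomials in $z$ of bounded degree whose coefficients are real tame polynomials on $\mathbb V$. We use the coefficients $\mathsf c_j$ of Lemma B.4.

*Step 1: the variance.* We have $\mathsf c_1(U)=N\operatorname{Var}U=w+\mathbb E\,p(\hat w-v)^2$. By Lemma B.4(b), the polynomial
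$$g_0=\sqrt N\{\mathbb E\,p(\hat w-v)^2-p(w-v)^2\}$$
is bounded on $\mathbb V_+$, and hence tame. Since $p(y)^2=\eta-y+O(|y|^{J+1})$ near zero, the condition $|w-v|\le N^{-1/4}$ gives
$$\mathsf c_1(U)=v_1+N^{-1/2}g_0+O(N^{-J/4}).\tag{B.2}$$

*Step 2: the characteristic function.* Apply Lemma B.4(a) with $F=U$, and use (B.2):
$$\psi'(t)=i\,\mathbb E[We^{zW}]\approx\{-v_1t+iN^{-1/2}Q_0(z)\}\psi(t),$$
where
$$Q_0(z)=g_0z+\sum_{j=2}^JN^{-(j-2)/2}\mathsf c_j(U)z^j\in\mathcal P.$$
Because $e^{-v_1(t^2-u^2)/2}\le1$ for $|u|\le|t|$, variation of constants gives
$$\psi(t)\approx e^{-v_1t^2/2}+N^{-1/2}\int_0^te^{-v_1(t^2-u^2)/2}\,iQ_0(iu)\psi(u)\,du.$$
Iterate this relation $J$ times and bound the last term using $|\psi|\le1$. The result is
$$\psi(t)\approx e^{-v_1t^2/2}Q_1(z),\qquad Q_1(z)=\sum_{l<J}\frac1{l!}\Big(N^{-1/2}\int_0^zQ_0\Big)^l.\tag{B.3}$$

*Step 3: inversion.* For a polynomial $g$ on $\mathbb V$, define $\mathcal Rg$ by
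$$g+N^{-1/2}\mathcal Rg=Q_1(z)\sum_{j=0}^J(z/\sqrt N)^j\,\mathsf c_j(\hat g).$$
Extend $\mathcal R$ and $g\mapsto\hat g$ linearly over polynomials in $z$. Since $\mathsf c_0(\hat g)=g$, the map $\mathcal R$ sends $\mathcal P$ into $z\mathcal P$. Lemma B.4(a) and (B.3) give, for $g\in\mathcal P$,
$$\mathbb E[\hat g(z)e^{zW}]\approx e^{-v_1t^2/2}\,(g+N^{-1/2}\mathcal Rg)(z).\tag{B.4}$$

Define the polynomials $a_j$ by
$$a=\sum_{l<J}(-N^{-1/2}\mathcal R)^l\,1=1+N^{-1/2}\sum_{j\ge1}a_jz^j.\tag{B.5}$$
They are tame. They are constructed as polynomials on $\mathbb V$, without knowledge of the true parameter. With $g=a$ the sum in (B.4) telescopes, so
$$\mathbb E[\hat a(z)e^{zW}]\approx e^{-v_1t^2/2}.$$

*Step 4: total variation.* The signed density (6) has Fourier transform $\hat a(it)e^{-\eta t^2/2}$. Put $\bar{\mathsf q}(y)=\mathbb E\,\mathsf q(y-W)$. Fourier inversion gives
$$\|\bar{\mathsf q}-\varphi_{v+2\eta}\|_\infty\lesssim N^{-J/4}.$$
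The variables $W$ and $\hat a_j$ have bounded moments, so $\int|y|\,|\bar{\mathsf q}(y)|\,dy\lesssim1$. Splitting the integral at $|y|=N^{J/8}$ yields
$$\|\bar{\mathsf q}-\varphi_{v+2\eta}\|_1\lesssim N^{-J/8}.$$

Since $\int\mathsf q=1$, the normalized positive part of $\mathsf q$ is within $2\int\mathsf q^-$ of $\mathsf q$ in $L^1$. The inequality $(1+u)^-\le|u|^J$ gives
$$\mathbb E\int\mathsf q^-\le N^{-J/2}\,\mathbb E\int\Big|\sum_j(-1)^j\hat a_j\frac{\varphi_\eta^{(j)}}{\varphi_\eta}\Big|^J\varphi_\eta\lesssim N^{-J/2}.$$
So the density of $W+Y$ is within $O(N^{-J/8})$ of $\varphi_{v+2\eta}$ in $L^1$. ∎

### B.2 Key Lemmas

**Lemma B.3.** If $g$ is tame on $\mathbb V$, then $\hat g$ is tame on $\mathbb X$.

*Proof.* For $I\subseteq[N]$, put $\omega_I=N^{-1}\sum_{i\in I}\omega^{(i)}$. The definitions and the Cauchy–Schwarz inequality give $\|\omega_I\|\le3\|x\|^2$. Assign each observation independently and uniformly to one of $q$ sets $I_1,\dots,I_q$. Averaging over this assignment,
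$$\frac1{(N)_q}\sum_{\text{distinct}}g_q[\omega^{(i_1)},\dots,\omega^{(i_q)}]=\frac{(qN)^q}{(N)_q}\,\mathbb E_I\,g_q[\omega_{I_1},\dots,\omega_{I_q}].$$
The right side is bounded on the unit ball of $\mathbb X$. ∎

The next lemma uses iterated Gaussian integration by parts, as in Nourdin and Peccati (2010). What matters here is that the coefficients are again tame, and so can themselves be estimated.

**Lemma B.4.** Let $K+\log d=O(N)$. Let $U,F$ be tame on $\mathbb X$, and put $W=\sqrt N(U-\mathbb EU)$. The following hold uniformly over $\omega\in\mathbb V_+$.

(a) There are tame polynomials $\mathsf c_j(F)$ on $\mathbb V$, linear in $F$, with $\mathsf c_0(F)=\mathbb EF$ and $\mathsf c_1(U)=N\operatorname{Var}U$, such that
$$\mathbb E[Fe^{itW}]=\mathbb E[e^{itW}]\sum_{j=0}^J(it/\sqrt N)^j\,\mathsf c_j(F)+O\big((|t|/\sqrt N)^{J+1}\big).$$

(b) For each fixed $q$, $\|F-\mathbb EF\|_{L^q}\lesssim N^{-1/2}$.

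*Proof.* Write $x=\Xi\mathsf g/\sqrt N$, where $\mathsf g=(\mathsf g^Z,\mathsf g^E,\xi)$ is standard Gaussian and
$$\Xi\mathsf g=(\mathsf g^ZC^{1/2}A^T+\mathsf g^E\Gamma^{1/2},\ \xi).$$
Then $\|\Xi\mathsf g\|\lesssim\|\mathsf g\|_2$. Standard bounds for Gaussian matrices give $\mathbb E\|x\|\lesssim1+\sqrt{(K+\log d)/N}$. By Gaussian concentration, all fixed moments of $\|x\|$ are bounded.

Let $x'$ be an independent copy of $x$, and define
$$\Lambda F(x)=\int_0^1\mathbb E_{x'}\big\langle\Xi^T\nabla F(ux+\sqrt{1-u^2}\,x'),\ \Xi^T\nabla U(x)\big\rangle\,du.$$
We have
$$\|\Xi^T\nabla F(x)\|_2=\sup_{\|\mathsf g\|_2\le1}DF(x)[\Xi\mathsf g]\lesssim(1+\|x\|)^{O(1)}.$$
So $\Lambda F$ is tame, uniformly over $\mathbb V_+$, and the same holds for each fixed iterate $\Lambda^jF$.

Put $\mathsf c_j(F)=\mathbb E\Lambda^jF$. The matrix $\Xi\Xi^T$ is affine in $\omega$, and Gaussian moments are polynomials in the covariance. Hence $\mathsf c_j(F)$ is a polynomial in $\omega$ of bounded degree. It is bounded on $\mathbb V_+$, so it is tame.

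For smooth $H_1,H_2$ with polynomially bounded gradients, the Gaussian covariance identity reads
$$\mathbb E[H_1H_2]-\mathbb EH_1\,\mathbb EH_2=\int_0^1\mathbb E\big\langle\nabla H_1(u\mathsf g+\sqrt{1-u^2}\,\mathsf g'),\nabla H_2(\mathsf g)\big\rangle\,du.$$
It gives $N\operatorname{Var}U=\mathsf c_1(U)$ and
$$\mathbb E[Fe^{itW}]=\mathbb EF\;\mathbb Ee^{itW}+\frac{it}{\sqrt N}\,\mathbb E[(\Lambda F)e^{itW}].$$
Iterating proves (a).

Taking $U=F$ shows that $\operatorname{Var}F\lesssim1/N$. Hypercontractivity for Gaussian polynomials of bounded degree then gives (b). ∎

## References

Ben-Haim, Z. and Eldar, Y. (2010). The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.* 58.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

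Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Calonico, S., Cattaneo, M. and Farrell, M. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.

Chang, W. and Kuchibhotla, A. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Eisenach, C., Bunea, F., Ning, Y. and Dinicu, C. (2020). High-dimensional inference for cluster-based graphical models. *J. Mach. Learn. Res.* 21.

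Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *J. Funct. Anal.* 258.

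Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* 11.
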